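# THE PRICE OF NON-ORTHOGONAL RANGES IN PRIVATE SUBGRAPH COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In range subgraph counting, each vertex of a graph has a public attribute in $\mathbb R^d$, and a query asks how many copies of a fixed pattern lie inside a range. For axis-parallel boxes in constant dimension, all queries can be answered under edge differential privacy with error only a polylogarithmic factor above the global sensitivity. We show that this guarantee does not extend to rotated boxes, balls or halfspaces. For balls, halfspaces and planar rectangles we determine the exact exponent of the loss.

Fix any connected pattern and any constant $\varepsilon\le1$, and let $n^{-O(1)}\le\delta\le1/10$. The optimal worst-case error of $(\varepsilon,\delta)$-private algorithms on $n$-vertex graphs is the global sensitivity times $n^{\kappa+o(1)}$. In the plane, $\kappa=3/8$ for disks and for rectangles of arbitrary orientation, and $\kappa=1/4$ for halfplanes. In fixed dimension $d\ge3$, $\kappa=(1-\frac1d)(1-\frac1{2d})$ for balls and $\kappa=(1-\frac1{d-1})(1-\frac1{2d})$ for halfspaces. The lower bounds also hold under pure privacy. Balls are thus polynomially harder than halfspaces, although the two have the same exponent for counting points.

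## 1 INTRODUCTION

Counts of triangles, stars and other small patterns are basic statistics of a network, and analysts often want them for a subpopulation. The paper *Differentially Private Range Subgraph Counting* (Anonymous) formalizes this task for subpopulations cut out by axis-parallel boxes. It gives an $\varepsilon$-private algorithm that answers every box with error $O(\mathrm{GS}_{f_H}\cdot d\log^{3d+0.5}n/\varepsilon)$. Here $\mathrm{GS}_{f_H}$ is the global sensitivity of the pattern count, which is already the worst-case price of a single query.

Many natural subpopulations are not boxes. The people living within some distance of a hospital form a disk. The customers whose weighted risk score exceeds a threshold form a halfspace. We ask how far the guarantee extends to such ranges.

**Definition 1.1 (Range subgraph counting over a family $\mathcal R$).** *Let $\mathcal R$ be a family of closed subsets of $\mathbb R^d$, and let $H$ be a connected graph with $k\ge2$ vertices. The input is an $n$-vertex graph $G=(V,E)$, public attributes $\mathbf a:V\to\mathbb R^d$, and a finite query set $Q\subseteq\mathcal R$. For $q\in Q$, let $V_q=\{v:\mathbf a(v)\in q\}$ and $G_q=G[V_q]$. The task is to estimate every $f_H(G_q)$, the number of subgraphs of $G_q$ isomorphic to $H$. The* error *is the largest absolute error over $q\in Q$.*

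**Definition 1.2 (Edge DP (Dwork et al., 2006; Nissim et al., 2007)).** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]+\delta$ for every event $S$ and every two graphs on $V$ that differ in one edge. The case $\delta=0$ is called pure DP.*

Throughout, $d$ and $H$ are fixed, so $\mathrm{GS}_{f_H}=\Theta(n^{k-2})$. We call the error divided by $\mathrm{GS}_{f_H}$ the *overhead*.

There are two natural guesses for the overhead. Privately counting *points* in halfspaces, balls or rotated boxes costs about $n^{1/2-1/(2d)}$ (see Section 1.1), and subgraph counting might cost the same. Alternatively, an edge has two endpoints, so the cost might be the square, $n^{1-1/d}$. For every family in Table 1 except halfplanes, both guesses are wrong.

**Our Contribution** We prove matching bounds with the following exponents.

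| Family $\mathcal R$ | Exponent for points | Exponent $\kappa$ for subgraphs |
|---|---|---|
| Halfplanes | $1/4$ | $1/4$ |
| Rectangles of any orientation in $\mathbb R^2$ | $1/4$ | $3/8$ |
| Balls in $\mathbb R^d$, $d\ge2$ | $\frac12-\frac1{2d}$ | $(1-\frac1d)(1-\frac1{2d})$ |
| Halfspaces in $\mathbb R^d$, $d\ge3$ | $\frac12-\frac1{2d}$ | $(1-\frac1{d-1})(1-\frac1{2d})$ |

Table 1: Disks have $\kappa=3/8$. In $\mathbb R^3$, halfspaces have $\kappa=5/12$ and balls have $\kappa=5/9$.

**Theorem 1 (Lower Bound).** *Let $\mathcal R$ and $\kappa$ be as in Table 1. For every sufficiently large $n$, there are attributes $\mathbf a$ and a set $Q\subseteq\mathcal R$ of $n^{O(1)}$ queries with the following property. Let $\varepsilon\le1$ and $0\le\delta\le1/10$. If an $(\varepsilon,\delta)$-DP algorithm has error at most $\alpha$ with probability at least $9/10$ on every graph, then*
$$\alpha=\Omega\big(\mathrm{GS}_{f_H}\cdot n^{\kappa}\big).$$
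*The bound for balls in $\mathbb R^d$ also holds for boxes of arbitrary orientation in $\mathbb R^d$.*

**Theorem 2 (Matching Upper Bound).** *Let $\mathcal R$ and $\kappa$ be as in Table 1, and fix $\eta>0$. For $0<\varepsilon\le1$ and $0<\delta\le1/10$, there is an $(\varepsilon,\delta)$-DP algorithm, running in time polynomial in $n$ and $|Q|$, whose error on every input is*
$$O\Big(\mathrm{GS}_{f_H}\cdot n^{\kappa+\eta}\cdot\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\Big)$$
*with probability at least $1-1/n$. For planar rectangles, $n^\eta$ can be replaced by $\log^{5.5}n$.*

The polylogarithmic overhead of (Anonymous) therefore depends on the axes being fixed in advance. In our hard instance, the boxes can be taken arbitrarily close to axis-parallel. The exponents also tend to $1$ as $d$ grows, so balls and halfspaces in large constant dimension almost force the overhead $\widetilde O(n)$ of randomized response (Chen et al., 2026). Here and below, $\widetilde O$ hides powers of $\log n$.

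Theorem 1 is a worst-case statement, and its hard graphs are dense. Theorem 2 needs $\delta>0$, so under pure DP we prove only the lower bounds.

**Technical Overview** We first reduce every pattern to a single linear problem. The *pair matrix* has a row for each range and a column for each pair of vertices, and records whether the range contains both. Its factorization norm controls the overhead. The main work is to compute this norm.

For the lower bound, we place two grids near different parts of the boundary of a range and use all pairs between them as private edges. If the range could cut the two grids independently, the cost would be squared. A disk or rectangle cuts our grids at independent offsets but with a shared slope. We therefore give the grids different shapes, so that one responds to coarse changes of the slope and the other to fine changes. Their contributions then separate in the Fourier domain.

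For the upper bound on balls and halfspaces, we dualize: queries become points and vertices become hyperplanes. Each pair of vertices defines a flat of codimension two. On a cell that misses this flat, the indicator that both vertices are selected splits into a *sum* of two terms, each drawn from a short list attached to one vertex. On that cell, the pair is no harder than a point. A polynomial partition ensures that every flat meets few cells.

### 1.1 Related Work

**DP Range Subgraph Counting** The problem comes from (Anonymous). A later paper with the same title (Chen et al., 2026) proves lower bounds for axis-parallel boxes, including an overhead of $\Omega(\log^{d-1}n)$ in constant dimension. Its reduction encodes each point of a point-counting instance as an edge of a matching, and amplifies these edges with a clique lying in every range. We borrow that clique. For the families in Table 1, a reduction from counting $O(n)$ points cannot go beyond the exponent $\frac12-\frac1{2d}$. This suffices for the halfplane exponent, which we include for completeness. All other exponents in Theorem 1 are strictly larger.

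**Private Range Queries and Discrepancy** Muthukrishnan & Nikolov (2012) determined the average squared error of private halfspace point counting, using the discrepancy bound $\Theta(n^{1/2-1/(2d)})$ (Alexander, 1990; Matoušek, 1995). Balls and rotated boxes have the same discrepancy up to logarithmic factors (Matoušek, 1999). The links between privacy, discrepancy and factorization norms for linear queries are developed in (Nikolov et al., 2013; Matoušek et al., 2020; Edmonds et al., 2020). Our two reductions adapt these ideas to pattern counts.

**Geometric Tools** Our test functions belong to the tradition of Roth's orthogonal functions and Beck's Fourier method (see Matoušek, 1999). Our chaining step follows Dudley (1978) and Matoušek (1995). We apply the partition theorem of Guth (2015) recursively with constant degree, in the manner of Solymosi & Tao (2012). Koltun & Sharir (2005) studied subdivisions of $\mathbb R^3$ that control crossings by both surfaces and curves. Adibelli & Tomon (2026) use space partitioning to bound factorization norms of geometric incidence matrices. We know of no earlier tight bounds for the pair matrices studied here.

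## 2 PRELIMINARIES

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ denotes the Euclidean or $L^2$ norm. Each of our families has bounded VC dimension, so it cuts out $n^{O(1)}$ distinct sets $V_q$. We identify queries that select the same set.

**Factorization norm** A *factorization* of a real matrix $M$ is a choice of vectors with $M(q,e)=\langle\mathbf l_q,\mathbf r_e\rangle$. Its *cost* is $\max_q\|\mathbf l_q\|\cdot\max_e\|\mathbf r_e\|$. The least possible cost is $\gamma_2(M)$.

**Fact 2.1 (Lee et al., 2008; Matoušek et al., 2020).**

1. *$\gamma_2$ is a norm. Deleting or repeating rows or columns does not increase it.*
2. *The entrywise product satisfies $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$.*
3. *$\gamma_2(M)$ is the maximum trace norm of $\mathrm{diag}(\nu)^{1/2}M\,\mathrm{diag}(\nu')^{1/2}$ over probability vectors $\nu,\nu'$.*
4. *A factorization of cost at most $2\gamma_2(M)$ can be found in polynomial time by semidefinite programming.*

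**Definition 2.2 (Pair matrix).** *The pair matrix of $Q$ on $P\subseteq V$ has entries $M(q,e)=\mathbf 1[e\subseteq V_q]$, for $q\in Q$ and $e\in\binom P2$.*

**The effect of one edge** Let $c_H\ge1$ be the number of copies of $H$ in $K_k$ through a given edge. Then $\mathrm{GS}_{f_H}=c_H\binom{n-2}{k-2}$. We use two vectors indexed by the $(k-2)$-subsets $T$ of $V$.

- $b_q(T)=\mathbf 1[T\subseteq V_q]$.
- For a non-edge $e$ of $G$, $\mu_{G,e}(T)$ is the number of copies of $H$ in $G+e$ that use $e$ and have vertex set $e\cup T$.

We have $0\le\mu_{G,e}(T)\le c_H$. Grouping the new copies by their vertex sets gives
$$f_H((G+e)_q)-f_H(G_q)=M(q,e)\,\langle b_q,\mu_{G,e}\rangle.\tag{1}$$

**Fact 2.3 (Gaussian mechanism (Dwork & Roth, 2014)).** *There is an absolute constant $C_G$ with the following property. Let $0<\varepsilon\le1$ and $0<\delta\le1/10$, let $g$ be a standard Gaussian vector, and let $\sigma\ge C_G\|z\|\sqrt{\log(1/\delta)}/\varepsilon$. Then the laws of $\sigma g$ and $z+\sigma g$ satisfy the inequality of Definition 1.2 in both directions.*

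## 3 THE LOWER BOUND

### 3.1 The construction

**Overview of the construction** The hard instance is built in three steps.

(1) Define two grids and a family of linear thresholds acting on both.

(2) Embed the grids in $\mathbb R^d$ so that the thresholds become ranges with a common point.

(3) Put all remaining vertices at that point.

Fix $m\ge1$ and $\iota\in\{0,1\}$, and let $d=m+1+\iota$. We use $\iota=0$ for balls and boxes, and $\iota=1$ for halfspaces with $d\ge3$. In both cases the target exponent is
$$\kappa=\frac{m}{m+1}\Big(1-\frac1{2d}\Big).$$
Halfplanes are treated at the end of the section.

**Definition 3.1 (Coupled grids).** *For a large integer $N$, let $\rho=\lfloor N^{1/(m+1)}\rfloor$ and $L=\lfloor N^{m/((m+1)d)}\rfloor$. Let $X'=\{0\}$ if $\iota=0$, and $X'=\{2,4,\dots,2L\}$ if $\iota=1$. Define*
$$P_1=[\rho]^m\times[\rho],\qquad P_2=\{4\rho,8\rho,\dots,4L\rho\}^m\times X'\times[L\rho].$$
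*A parameter is a point $(w,s,t)$ of the box*
$$\Pi=[0,1]^m\times[-(m+2)\rho,\,(m+2)\rho]\times[-(6m+6)L\rho,\,(6m+6)L\rho].$$
*For $v=(x_v,y_v)\in P_1$ and $u=(x_u,x'_u,y_u)\in P_2$, set*
$$\lambda_v=s+\langle w,x_v\rangle-y_v,\qquad \lambda_u=t+\langle w,x_u\rangle+s\,x'_u-y_u.$$
*A parameter is* generic *if none of these values is zero. It then* selects *the points $p$ with $\lambda_p>0$.*

Note that $|P_1|=\rho^{m+1}\le N$ and $|P_2|=\rho L^d\le N$. In the plane, $P_1$ is roughly an $N^{1/2}\times N^{1/2}$ grid and $P_2$ is roughly an $N^{1/4}\times N^{3/4}$ grid.

**Lemma 3.2 (Embedding).** *If $\iota=0$, let $\mathcal R$ be the balls or the rotated boxes. If $\iota=1$, let $\mathcal R$ be the halfspaces. There are a placement of $P_1\sqcup P_2$ in $\mathbb R^d$ and a point $o$ such that every selected set is cut out by a range of $\mathcal R$ containing $o$.*

*Proof.* There are finitely many selected sets. Fix one generic parameter for each, and let $\beta>0$ be sufficiently small.

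*Boxes.* Write points of $\mathbb R^d$ as $(z,z_d)$ with $z\in\mathbb R^m$. Place $v$ at $(\beta x_v,\,1+\beta^2y_v)$ and $u$ at $(-\beta x_u,\,-1-\beta^2y_u)$. Consider the slab
$$-1-\beta^2t\le z_d-\beta\langle w,z\rangle\le1+\beta^2s.$$
The upper inequality at $v$ says $\lambda_v\ge0$, and the lower inequality at $u$ says $\lambda_u\ge0$. For small $\beta$, the other inequality holds at each point, and the slab contains $o=0$. Truncating the slab far away gives a box.

*Balls.* Place $v$ at $\big(\beta x_v,\,1+\beta^2(y_v-\frac12\|x_v\|^2)\big)$ and $u$ at $\big(\beta x_u,\,-1-\beta^2(y_u-\frac12\|x_u\|^2)\big)$. Consider the set
$$\|z\|^2+z_d^2-1-2\beta\langle w,z\rangle-\beta^2(s+t)-\beta^2(s-t)z_d\le0.$$
The left side is negative at $o=0$, so this set is a ball containing $o$. At the position of a grid point $p$, the left side equals $-2\beta^2\lambda_p+O(\beta^4)$ as $\beta\to0$. It therefore has the required sign.

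*Halfspaces.* Identify $\mathbb R^d$ with the hyperplane $\{z\in\mathbb R^{m+3}:z_{m+1}+z_{m+2}=1\}$. Place $v$ at $(x_v,1,0,-y_v)$ and $u$ at $(x_u,x'_u,1,-y_u)/(1+x'_u)$. At the position of $p$, the function $z\mapsto\langle(w,s,t,1),z\rangle$ is a positive multiple of $\lambda_p$. It is positive at $o=(0,1,0,(m+3)\rho)$. Take the halfspace on which it is nonnegative. □

### 3.2 The analysis

**From privacy to factorization** The next lemma, proved in Appendix A, removes the dependence on the pattern.

**Lemma 3.3.** *Let $\theta=\frac12(2k)^{2-k}$ and $n\ge2k$. Suppose that $|P|\le\theta n$ and that every $V_q$ contains $V\setminus P$. Let $M$ be the pair matrix of $Q$ on $P$. If a $(1,\frac1{10})$-DP algorithm has error at most $\alpha$ with probability at least $9/10$ on every graph, then $\alpha=\Omega(n^{k-2}\gamma_2(M))$.*

**Test functions** Call a finite family $(h_j)$ of functions *Bessel* if $\|\sum_jc_jh_j\|^2\le\sum_j|c_j|^2$ for all complex $c_j$. Taking adjoints gives $\sum_j|\int fh_j|^2\le\|f\|^2$ for every $f\in L^2$.

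Fix a smooth function $\widehat\psi:\mathbb R\to[0,1]$ that is supported in $[1,2]$ and is not identically zero. Let $\psi(t)=\int\widehat\psi(\xi)e^{2\pi i\xi t}d\xi$. This is a Schwartz function, and
$$c_0:=\int_0^\infty\psi(t)\,dt=-\int\frac{\widehat\psi(\xi)}{2\pi i\xi}\,d\xi\ne0.$$
We will apply the following lemma once for each grid.

**Lemma 3.4.** *Let $(h_j)$ be a Bessel family of Schwartz functions on $\mathbb R^a$ whose Fourier transforms are supported in $\Omega$. Let $X\subset\mathbb R^a$ and $Y\subset\mathbb Z$ be finite. Suppose that for each $\xi\in[1,2]$, the translates $\Omega+\xi x$ with $x\in X$ are pairwise disjoint. Then the functions*
$$g_{x,y,j}(z,t)=\psi(t+\langle z,x\rangle-y)\,h_j(z),\qquad x\in X,\ y\in Y,$$
*form a Bessel family of Schwartz functions on $\mathbb R^{a+1}$. Their Fourier transforms are*
$$\widehat g_{x,y,j}(\zeta,\xi)=\widehat\psi(\xi)\,e^{-2\pi i\xi y}\,\widehat h_j(\zeta-\xi x).$$

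*Proof.* Each $g_{x,y,j}$ is an affine shear of $h_j\otimes\psi$, so it is Schwartz. Integrating first in $t$ and then in $z$ gives the formula for its transform.

Given coefficients $c_{x,y,j}$, put $C_{x,j}(\xi)=\sum_yc_{x,y,j}e^{-2\pi i\xi y}$. For fixed $\xi$, terms with different $x$ have disjoint supports in $\zeta$. By Plancherel's theorem,
$$\Big\|\sum c_{x,y,j}\,g_{x,y,j}\Big\|^2=\int_1^2\widehat\psi(\xi)^2\sum_x\Big\|\sum_jC_{x,j}(\xi)h_j\Big\|^2d\xi\le\sum_{x,j}\int_1^2|C_{x,j}(\xi)|^2d\xi.$$
Since $Y\subset\mathbb Z$, the right side equals $\sum|c_{x,y,j}|^2$. □

**Lemma 3.5.** *Let $M_0$ have a row for each selected set and a column for each $(u,v)\in P_2\times P_1$, with entry $1$ if both points are selected and $0$ otherwise. Then $\gamma_2(M_0)=\Omega(N^\kappa)$.*

*Proof.* **Step 1: a Bessel family indexed by pairs.** Fix a Schwartz function $\chi\ge0$ on $\mathbb R^m$ with $\|\chi\|=1$ and with Fourier support in $[-\frac14,\frac14]^m$. For example, normalize the square of a nonzero real Schwartz function with Fourier support in $[-\frac18,\frac18]^m$. Since $\chi$ is analytic, $c_1:=\int_{[0,1]^m}\chi$ is positive.

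Apply Lemma 3.4 to $\{\chi\}$ with $X=[\rho]^m$ and $Y=[\rho]$. The functions
$$h_v(w,s)=\chi(w)\psi(\lambda_v),\qquad v\in P_1,$$
are Bessel, and their Fourier supports lie in $\Omega=[0,3\rho]^m\times[1,2]$.

Apply the lemma again with $X=\{4\rho,\dots,4L\rho\}^m\times X'$ and $Y=[L\rho]$. Two points of $X$ differ by at least $4\rho$ in one of the first $m$ coordinates, or by at least $2$ in the last. The required translates of $\Omega$ are therefore disjoint. Hence the functions
$$g_{u,v}(w,s,t)=\chi(w)\psi(\lambda_v)\psi(\lambda_u),\qquad(u,v)\in P_2\times P_1,$$
are Bessel.

**Step 2: each column correlates with its test function.** Regard the column $e=(u,v)$ as the function $M_0(q,e)=\mathbf 1[\lambda_u>0]\,\mathbf 1[\lambda_v>0]$ of a generic $q\in\Pi$. Non-generic parameters form a null set.

On $\Pi$ we have $|\lambda_u-t|\le(6m+5)L\rho$. So for fixed $(w,s)$, the value $\lambda_u$ sweeps an interval containing $[-L\rho,L\rho]$ as $t$ varies. Thus
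$$\int\mathbf 1[\lambda_u>0]\,\psi(\lambda_u)\,dt=c_0+o(1)$$
uniformly as $N\to\infty$. Similarly $|\lambda_v-s|\le(m+1)\rho$, so the corresponding integral over $s$ is $c_0+o(1)$. Integrate in the order $t,s,w$. Since $\psi$ is integrable, we obtain, uniformly in $e$,
$$\int_\Pi M_0(q,e)\,g_e(q)\,dq=c_0^2c_1+o(1).\tag{2}$$

**Step 3: comparison with a factorization.** Take a factorization with $\|\mathbf l_q\|\le1$ and $\|\mathbf r_e\|\le\gamma_2(M_0)$. The map $q\mapsto\mathbf l_q$ is piecewise constant. Apply Cauchy–Schwarz, and then apply the Bessel property to each coordinate of $\mathbf 1_\Pi(q)\,\mathbf l_q$:
$$\sum_e\Big|\int_\Pi M_0(q,e)g_e(q)\,dq\Big|^2\le\gamma_2(M_0)^2\sum_e\Big\|\int_\Pi\mathbf l_q\,g_e(q)\,dq\Big\|^2\le\gamma_2(M_0)^2\,\mathrm{vol}(\Pi).\tag{3}$$
We have $\mathrm{vol}(\Pi)=O(L\rho^2)$. Combining (2) and (3),
$$\gamma_2(M_0)^2=\Omega\Big(\frac{|P_1||P_2|}{L\rho^2}\Big)=\Omega(\rho^mL^{d-1})=\Omega\big(N^{\frac m{m+1}(2-\frac1d)}\big).\qquad\square$$

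*Proof of Theorem 1.* Let $N=\lfloor\theta n/2\rfloor$ and $P=P_1\sqcup P_2$. Place $P$ as in Lemma 3.2, put all other vertices at $o$, and let $Q$ contain one range for each selected set. The pair matrix on $P$ contains $M_0$. The algorithm is $(1,\frac1{10})$-DP, so Lemmas 3.3 and 3.5 give $\alpha=\Omega(n^{k-2+\kappa})$.

For halfplanes, take $m=1$ and use only the grid $P_1\subset\mathbb R^2$. The queries are $y\le wx+s$ with $(w,s)\in[0,1]\times[-3\rho,3\rho]$. All of them contain $o=(0,-4\rho)$, where we put the other vertices. Let $P=P_1\cup\{v_0\}$ for one vertex $v_0$ at $o$. The column $\{v,v_0\}$ is $\mathbf 1[\lambda_v>0]$, and its integral against $h_v$ is $c_0c_1+o(1)$. The argument for (3), with the family $(h_v)$, gives $\gamma_2^2=\Omega(\rho^2/\rho)=\Omega(n^{1/2})$. Lemma 3.3 finishes the proof. □

## 4 THE MATCHING UPPER BOUND

### 4.1 The algorithm

The algorithm adds correlated Gaussian noise to the true counts. The covariance depends only on public data.

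**Algorithm 1** PAIRNOISE$(G,\mathbf a,H,Q,\varepsilon,\delta)$

1. Form the pair matrix $M$ of $Q$ on $V$.
2. Factor it with $\|\mathbf l_q\|\le2\gamma_2(M)$ and $\|\mathbf r_e\|\le1$.
3. Set $\sigma=C_G\,c_H\,n^{(k-2)/2}\sqrt{\log(1/\delta)}/\varepsilon$, and draw one standard Gaussian vector $g$.
4. For each $q\in Q$, return $f_H(G_q)+\sigma\langle\mathbf l_q\otimes b_q,\,g\rangle$.

Since $k$ is fixed, every step takes polynomial time.

### 4.2 The analysis

**Privacy**

**Lemma 4.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix neighbors $G$ and $G+e$. Let $z=\mathbf r_e\otimes\mu_{G,e}$, so that $\|z\|\le c_Hn^{(k-2)/2}$. By (1), the two outputs are the images of $\sigma g$ and $z+\sigma g$ under the same map $y\mapsto\big(f_H(G_q)+\langle\mathbf l_q\otimes b_q,y\rangle\big)_q$. Now apply Fact 2.3. □

**Utility** Each answer has Gaussian error with standard deviation at most $2\sigma\gamma_2(M)n^{(k-2)/2}$. There are $n^{O(1)}$ distinct queries. So with probability at least $1-1/n$, the error is
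$$O\big(\mathrm{GS}_{f_H}\cdot\gamma_2(M)\sqrt{\log n\cdot\log(1/\delta)}/\varepsilon\big).$$
Theorem 2 therefore follows from the next two lemmas.

**Lemma 4.2.** *For planar rectangles of arbitrary orientation, $\gamma_2(M)=O(n^{3/8}\log^5n)$.*

**Lemma 4.3.** *For balls or halfspaces in $\mathbb R^d$ with $d\ge2$, and for every fixed $\eta>0$, $\gamma_2(M)=O(n^{\kappa+\eta})$.*

In both proofs we may assume general position. Indeed, each range can be enlarged slightly so that it selects the same vertices and has no attribute on its boundary. Small perturbations of the attributes and ranges then leave $M$ unchanged. We prove Lemma 4.2 here and Lemma 4.3 in Appendix B.

*Proof of Lemma 4.2.* Assume that the points are distinct and that no three are collinear. Let $\mathrm{rk}_\phi(v)$ be the rank of $v$ in direction $\phi$. As $\phi$ runs through $[0,2\pi)$, this rank changes at most $2n$ times, by $\pm1$ each time. A nonempty query is a triple $q=(\phi,I,J)$ with $\phi\in[0,\pi)$ and intervals $I,J\subseteq[n]$. It selects the vertices with $\mathrm{rk}_\phi(v)\in I$ and $\mathrm{rk}_{\phi+\pi/2}(v)\in J$. Let $A(q,v)$ be the indicator of this event.

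Fix an integer $1\le b\le n$. The *lazy rank* of $v$ starts at its true rank and is reset to the true rank after every $b$-th change. It differs from the true rank by less than $b$, and it has $O(n/b)$ constant pieces. Define $A_b$ like $A$, using lazy ranks.

If $A(q,v)\ne A_b(q,v)$, then a true rank of $v$ is at distance less than $b$ from an endpoint of $I$ or $J$. Each row of $A-A_b$ thus has at most $8b$ nonzero entries. Taking the rows as left vectors and the standard basis as right vectors gives
$$\gamma_2(A-A_b)\le\sqrt{8b}.\tag{4}$$

Let $M_b(q,(u,v))=A_b(q,u)A_b(q,v)$, where we allow $u=v$. We apply the subgraph projection of (Anonymous) to the lazy ranks. The angles fall into $O(n^2)$ arcs on which both orders are constant. A query is therefore a point of a five-dimensional grid with side lengths $O(n^2)$, given by its arc and the four endpoints of $I$ and $J$.

For a fixed pair $(u,v)$, the arcs form $O(n/b)$ consecutive runs on which its four lazy ranks are constant. On each run, its column is the indicator of a box in the grid. The column is thus a sum of indicators of $O((n/b)\log^5n)$ disjoint dyadic boxes. Each query lies in $O(\log^5n)$ dyadic boxes. Using dyadic boxes as coordinates gives
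$$\gamma_2(A_b)\le\gamma_2(M_b)=O\big(\sqrt{n/b}\,\log^5n\big).\tag{5}$$

With $b=\lceil n^{1/2}\rceil$, (4) and (5) give $\gamma_2(A)=O(n^{1/4}\log^5n)$. Now take $b=\lceil n^{1/4}\rceil$. By (4), $\gamma_2(A_b)=O(n^{1/4}\log^5n)$ as well. Finally,
$$M(q,\{u,v\})=M_b(q,(u,v))+(A-A_b)(q,u)\,A(q,v)+A_b(q,u)\,(A-A_b)(q,v).$$
The first term has norm $O(n^{3/8}\log^5n)$ by (5). Each of the other two has norm $O(n^{1/8}\cdot n^{1/4}\log^5n)$ by (4) and Fact 2.1(2). □

## 5 CONCLUSION

Polylogarithmic overhead in private range subgraph counting does not survive rotating the boxes, or replacing them by balls or halfspaces. For the families in Table 1, we found the exact exponent of the worst-case overhead under approximate DP, for every connected pattern. Two questions remain open. Can pure DP attain the same exponents for every pattern? What is the exponent for rotated boxes in dimension $d\ge3$, where we have only a lower bound?

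## REFERENCES

A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

Anonymous. Differentially private range subgraph counting. Manuscript under double-blind review.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

X. Chen, R. Bai, and P. Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

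L. Guth. Polynomial partitioning for a set of varieties. *Mathematical Proceedings of the Cambridge Philosophical Society*, 159, 2015.

V. Koltun and M. Sharir. Curve-sensitive cuttings. *SIAM Journal on Computing*, 34, 2005.

T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. In *CCC*, 2008.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13, 1995.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

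R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40, 1993.

J. Solymosi and T. Tao. An incidence theorem in higher dimensions. *Discrete & Computational Geometry*, 48, 2012.

## A PROOF OF LEMMA 3.3

The proof is a discrete form of the Cramér–Rao argument. The errors of the algorithm serve as the left vectors of a factorization.

**The graphs** Let $Z=V\setminus P$. For $x\in\{0,1\}^{\binom P2}$, let $G_x$ contain every pair that meets $Z$, together with the pairs $e\subseteq P$ for which $x_e=1$. Let $F(x)\in\mathbb R^Q$ be its vector of true answers. Write $x^e$ for $x$ with bit $e$ flipped. Write $\partial_eF(x)$ for the value of $F$ with bit $e$ set to $1$ minus its value with bit $e$ set to $0$.

**Overlap of neighboring outputs** Let $p_x$ be the density of the output on $G_x$ with respect to a common dominating measure, which we write as $dy$. Put
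$$\bar p_x(y)=p_x(y)\,\mathbf 1[\|y-F(x)\|_\infty\le\alpha],\qquad o_e(x,y)=\min\{\bar p_x(y),\bar p_{x^e}(y)\},\qquad \omega_e(x)=\int o_e(x,y)\,dy.$$
Let $B=\{p_x>p_{x^e}\}$ and $a=\int_Bp_x$. By privacy,
$$\int\min\{p_x,p_{x^e}\}=\int_Bp_{x^e}+(1-a)\ge\frac{a-0.1}{\exp(1)}+1-a\ge\frac{0.9}{\exp(1)}>0.33.$$
Each of the two truncations removes mass at most $0.1$. Hence $\omega_e(x)\ge1/8$.

**A factorization** Give the pairs $(x,y)$ the measure in which $x$ is uniform and $y$ has density $\bar p_x$. Its total mass is at most $1$. In the corresponding $L^2$ space, define
$$\mathbf l_q(x,y)=F_q(x)-y_q,\qquad\mathbf r_e(x,y)=(2x_e-1)\,\frac{o_e(x,y)}{\bar p_x(y)}.$$
Then $\|\mathbf l_q\|\le\alpha$ and $\|\mathbf r_e\|\le1$. Since $o_e(x,y)=o_e(x^e,y)$, the terms containing $y_q$ cancel when $x$ is paired with $x^e$. This leaves
$$\langle\mathbf l_q,\mathbf r_e\rangle=\tfrac12\,\mathbb E_x\big[\omega_e(x)\,\partial_eF_q(x)\big].$$
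Therefore the matrix
$$W(q,e)=\frac{\mathbb E_x[\omega_e(x)\,\partial_eF_q(x)]}{\mathbb E_x[\omega_e(x)]}$$
satisfies $\gamma_2(W)\le16\alpha$.

**Removing the nonlinear terms** By (1), $W(q,e)=M(q,e)\langle b_q,\mu_e\rangle$. Here $\mu_e$ is a convex combination of the vectors $\mu_{G_x,e}$ with $x_e=0$, and it does not depend on $q$.

If $T\subseteq Z$, then $b_q(T)=1$. Also $e\cup T$ is a clique in $G_x+e$, so $\mu_e(T)=c_H$. Hence
$$W=c_H\binom{|Z|}{k-2}M+M\circ K,\qquad K(q,e)=\sum_{T\cap P\ne\emptyset}b_q(T)\mu_e(T).$$
At most $\theta n^{k-2}$ sets $T$ meet $P$, so $\gamma_2(K)\le c_H\theta n^{k-2}$. Since $|Z|\ge n/2\ge k$, we also have $\binom{|Z|}{k-2}\ge(n/(2k))^{k-2}=2\theta n^{k-2}$. Fact 2.1 now gives
$$16\alpha\ge\gamma_2(W)\ge c_H\,\theta\,n^{k-2}\,\gamma_2(M).\qquad\square$$

## B MISSING PROOF OF LEMMA 4.3

### B.1 Duality and tools

We identify vertices with their attributes, which we may assume are distinct. For halfspaces, we may assume that no bounding hyperplane is vertical. It then suffices to treat lower halfspaces, since upper ones follow by reflection and $\gamma_2$ is subadditive.

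Represent a query by a point $z=(w,t)\in\mathbb R^D$, where $D=d$ for halfspaces and $D=d+1$ for balls. For $x\in\mathbb R^d$, set
$$\lambda_x(z)=\begin{cases}t+\langle w,(x_1,\dots,x_{d-1})\rangle-x_d&\text{for halfspaces,}\\ t+\langle w,x\rangle-\|x\|^2&\text{for balls.}\end{cases}$$
Let $a_x(z)=\mathbf 1[\lambda_x(z)>0]$ and $h_x=\{\lambda_x=0\}$. Then $M(z,\{u,v\})=a_u(z)a_v(z)$, and each row of $M$ is realized by an open set of points $z$. Distinct points have distinct hyperplanes, so $h_u\cap h_v$ is empty or is a flat of dimension $D-2$.

A *cell* of a nonzero polynomial $p$ is a connected component of $\{p\ne0\}$.

**Fact B.1 (Guth, 2015, Theorems 0.2 and 0.3).** *There is a constant $C_0=C_0(D)\ge1$ such that the following hold for every $\Delta\ge1$.*

1. *A $j$-dimensional flat in $\mathbb R^D$, with $0\le j\le D$, meets at most $C_0\Delta^j$ cells of any polynomial of degree at most $\Delta$.*
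2. *For any $N$ hyperplanes, there is a nonzero polynomial of degree at most $\Delta$ each of whose cells meets at most $C_0N/\Delta$ of them.*

**Fact B.2 (Uniform components and paths).** *Let $W\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic, with fibers $W_p$ for $p\in\mathbb R^a$.*

1. *There is a partition of $W$ into finitely many semialgebraic sets $W^i$ such that, for each $p$, the nonempty fibers $W^i_p$ are the connected components of $W_p$.*
2. *There is a semialgebraic map $\pi(p,z_0,z,s)$ with the following property. Whenever $z_0$ and $z$ lie in one component of $W_p$, the map $s\mapsto\pi(p,z_0,z,s)$ on $[0,1]$ is a continuous path in $W_p$ from $z_0$ to $z$.*

This is a standard consequence of Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2). That theorem splits $\mathbb R^a$ into finitely many semialgebraic pieces, over each of which $W$ is semialgebraically a product with one fixed fiber. The fixed fiber has finitely many components, each semialgebraic and semialgebraically path connected. It is also a finite union of sets semialgebraically homeomorphic to open cubes. To obtain the paths, join each point to the center of its cube, and fix one path between any two centers in the same component. No continuity in $(p,z_0,z)$ is needed.

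We also use the following bound: $N$ polynomials of bounded degree in $d$ variables have $O(N^d)$ sign patterns (Pollack & Roy, 1993).

### B.2 Splitting a pair on a cell

On a convex region that misses $h_u\cap h_v$, the product $a_ua_v$ is easy to express through $a_u$ and $a_v$ separately. A polynomial cell, however, may wind around the flat. We handle this by counting crossings along paths.

**Lemma B.3 (Splitting).** *For each $\Delta$ there is a constant $C=C(\Delta,d)$ with the following property. Let $\tau$ be a cell of a polynomial of degree at most $\Delta$, and let $X\subset\mathbb R^d$ be finite. Then there is a set $\Phi$ of functions $\tau\to\mathbb Z\cap[-C,C]$ such that:*

1. *$|\Phi|\le C|X|$.*
2. *On any $N\ge1$ points of $\tau$, the functions of $\Phi$ have at most $CN^d$ distinct restrictions.*
3. *If $u,v\in X$ and $h_u\cap h_v\cap\tau=\emptyset$, then $a_ua_v=\varphi+\varphi'$ on $\tau$ for some $\varphi,\varphi'\in\Phi$.*

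*Proof.* Identify a polynomial $p$ of degree at most $\Delta$ with its coefficient vector. Fix $z_0\in\tau$. We apply Fact B.2 to three families.

- The family $\{z:p(z)\ne0\}$ gives a path $\pi_z$ in $\tau$ from $z_0$ to each $z\in\tau$.
- The family $\{z\in h_x:p(z)\ne0\}$, with parameters $(p,x)$, gives a numbering $K_1(x),\dots,K_{C_1}(x)$ of its components. Some of these sets may be empty.
- The family $\{s\in[0,1]:\pi_z(s)\in h_x\}$, with parameters $(p,z_0,z,x)$, has at most $C_2$ components. They are closed intervals, possibly single points. We call them the *visits* of $\pi_z$ to $h_x$.

The three families depend only on $\Delta$, $d$ and the type of range, and hence so do $C_1$ and $C_2$.

The *jump* of a visit $[s_1,s_2]$ is the value of $a_x\circ\pi_z$ just after $s_2$ minus its value just before $s_1$. At an endpoint of $[0,1]$, we use the value at that endpoint. The image of a visit is connected, so it lies in a single $K_i(x)$. Let $\varphi_{x,i}(z)$ be the sum of the jumps of the visits whose images lie in $K_i(x)$. Define
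$$\Phi=\Big\{c+\sum_{i\in I}\varphi_{x,i}\ :\ x\in X,\ c\in\{0,1\},\ I\subseteq[C_1]\Big\}.$$
These functions are bounded by $C_2+1$, and item 1 holds.

For item 2, observe that $\varphi_{x,i}(z)$ is first-order definable from the three families. By the Tarski–Seidenberg theorem, it is a fixed semialgebraic function of $(p,z_0,z,x)$, and it takes finitely many values. Once $p$, $z_0$ and $N$ points $z$ are fixed, all the values $\varphi_{x,i}(z)$ are determined by the signs of $O(N)$ polynomials of bounded degree in $x\in\mathbb R^d$. There are $O(N^d)$ sign patterns and $O(1)$ choices of $(c,I)$.

For item 3, suppose that $h_u\cap h_v\cap\tau=\emptyset$. If $K_i(u)$ is a nonempty subset of $\tau$, then $\lambda_v$ has no zero on it, so $a_v$ takes a constant value $c_i\in\{0,1\}$ there. Otherwise $K_i(u)$ is disjoint from $\tau$, so $\varphi_{u,i}=0$, and we set $c_i=0$. Define $c'_i$ symmetrically.

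Along $\pi_z$, the visits to $h_u$ are disjoint from the visits to $h_v$. Outside these visits, $a_ua_v$ is locally constant. Near a visit to $K_i(u)$, the factor $a_v$ equals $c_i$, so the product changes by $c_i$ times the jump. The same holds with $u$ and $v$ exchanged. Summing the changes gives
$$a_u(z)a_v(z)=\Big(a_u(z_0)a_v(z_0)+\sum_ic_i\,\varphi_{u,i}(z)\Big)+\sum_ic'_i\,\varphi_{v,i}(z).$$
Both summands belong to $\Phi$. □

### B.3 Proof of Lemma 4.3

Fix a large constant $\Delta$, and let $b=\Delta/C_0\ge2$. Implicit constants may now depend on $\Delta$.

**The partition tree** Every node $\sigma$ has a set $X_\sigma\subseteq V$, and the root has $X_\sigma=V$. At a node $\sigma$, apply Fact B.1(2) to $\{h_x:x\in X_\sigma\}$, and create one child $\sigma'$ for each cell $\tau_{\sigma'}$. We do not intersect this cell with the cells of its ancestors. Set
$$X_{\sigma'}=\{x\in X_\sigma:h_x\cap\tau_{\sigma'}\ne\emptyset\}.$$
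At depth $i$ we have $|X_\sigma|\le n_i:=n/b^i$. Stop at depth $\lfloor\log_bn\rfloor+1$, where all these sets are empty.

Choose the query points outside the zero sets of the finitely many polynomials used. Each query then follows a unique path from the root to a leaf. Let $Z_\sigma$ be the set of queries whose path contains $\sigma$.

A pair $e=\{u,v\}$ is *alive* at the root. It is alive at another node $\sigma$ if it is alive at the parent and $h_u\cap h_v$ meets $\tau_\sigma$. It *dies* at $\sigma$ if it is alive at the parent but not at $\sigma$. If $e$ is alive at $\sigma$, then $u,v\in X_\sigma$. Hence every pair dies exactly once on every root-to-leaf path.

Put $t_i=(C_0\Delta^{D-2})^i$. By Fact B.1(1), a pair is alive at no more than $t_i$ nodes of depth $i$, and each node has $O(1)$ children. We obtain two bounds.

(a) Each pair dies at $O(t_i)$ nodes of depth $i+1$.

(b) At most $n_i^2$ pairs die at each node of depth $i+1$.

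For each node $\sigma$ of depth $i+1$, apply Lemma B.3 to $\tau_\sigma$ and the vertex set of its parent. This gives a set $\Phi_\sigma$ of size $O(n_i)$. Sort the entries of $M$ by the depth at which the pair dies on the path of the query, and split each entry by Lemma B.3(3). This writes $M$ as a sum of $O(\log n)$ matrices, two for each $0\le i\le\log_bn$, each of the form
$$B(z,e)=\begin{cases}\varphi_{\sigma,e}(z)&\text{if $z\in Z_\sigma$ and $e$ dies at $\sigma$, for a node $\sigma$ of depth }i+1,\\0&\text{otherwise,}\end{cases}$$
where $\varphi_{\sigma,e}\in\Phi_\sigma$.

**Averaging over queries** For a distribution $\nu$ on the queries, define the *$\nu$-cost* of a factorization as $(\mathbb E_{z\sim\nu}\|\mathbf l_z\|^2)^{1/2}\max_e\|\mathbf r_e\|$. The trace norm of a product is at most the product of the Frobenius norms. So the $\nu$-cost bounds the trace norm in Fact 2.1(3), for every $\nu'$. It therefore suffices, for each $\nu$, to write $M$ as a sum of matrices with small total $\nu$-cost.

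Fix $\nu$ and one matrix $B$ as above. Ignore nodes with $Z_\sigma=\emptyset$. Let $\nu_\sigma$ be $\nu$ conditioned on $Z_\sigma$, or any distribution on $Z_\sigma$ if $\nu(Z_\sigma)=0$.

**Chaining within a cell** Define the distance between $\varphi,\varphi'\in\Phi_\sigma$ as $\nu_\sigma(\varphi\ne\varphi')$. Let $J=\lceil\log_2n\rceil$. For $0\le j<J$, let $\Phi^j_\sigma$ be a maximal subset whose pairwise distances exceed $2^{-j}$. Let $\Phi^J_\sigma=\Phi_\sigma$.

For $j<J$, a union bound shows that $O(2^j\log n)$ independent samples from $\nu_\sigma$ distinguish all members of $\Phi_\sigma^j$ with positive probability. Items 1 and 2 of Lemma B.3 then give
$$|\Phi^j_\sigma|=\widetilde O\big(\min\{2^{jd},n_i\}\big).$$
This also holds for $j=J$, because $2^J\ge n$.

For $\varphi\in\Phi_\sigma$, set $\varphi^J=\varphi$. For $j=J,\dots,1$, let $\varphi^{j-1}$ be a nearest member of $\Phi_\sigma^{j-1}$ to $\varphi^j$, with ties broken by a fixed rule. Set $\varphi^{-1}=0$. Then $\varphi$ is the sum of its *increments* $\varphi^j-\varphi^{j-1}$ for $0\le j\le J$.

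The $j$-th increment is determined by $\varphi^j$, so there are at most $|\Phi_\sigma^j|$ possibilities for it. It is bounded by a constant, and it is nonzero with $\nu_\sigma$-probability at most $2^{1-j}$. Its mean square is therefore $O(2^{-j})$. Write $B=\sum_jB_j$, where $B_j$ replaces each $\varphi_{\sigma,e}$ by its $j$-th increment.

**Two factorizations** Let $R=2^j$. We factor $B_j$ in two ways.

First, use one coordinate for each pair $(\sigma,f)$, where $\sigma$ has depth $i+1$ and $f$ is a possible $j$-th increment at $\sigma$. Let $\mathbf l_z(\sigma,f)=f(z)$ if $z\in Z_\sigma$, and $0$ otherwise. Let $\mathbf r_e(\sigma,f)=1$ if $e$ dies at $\sigma$ and its increment there is $f$, and $0$ otherwise. Then $\mathbb E\|\mathbf l_z\|^2=\widetilde O(\min\{R^d,n_i\}/R)$. By (a), $\|\mathbf r_e\|^2=O(t_i)$.

Second, let $\mathbf l_z$ be the row of $B_j$ and let $\mathbf r_e$ be a standard basis vector. By (b), $\mathbb E\|\mathbf l_z\|^2=O(n_i^2/R)$.

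The better of the two has squared $\nu$-cost
$$\widetilde O\Big(\min\Big\{t_iR^{d-1},\ \frac{n_i\min\{t_i,n_i\}}{R}\Big\}\Big)\le\widetilde O\Big(t_i^{1/d}\big(n_i\min\{t_i,n_i\}\big)^{1-1/d}\Big).\tag{6}$$
The inequality bounds the minimum by the geometric mean with weights $1/d$ and $1-1/d$, in which $R$ cancels.

**The worst depth** Let $\rho=b^i\in[1,n]$ and $\eta_0=(D-1)\log_bC_0$. Then $n_i=n/\rho$ and $t_i=C_0^{(D-1)i}\rho^{D-2}\le n^{\eta_0}\rho^{D-2}$. So (6) is $\widetilde O(n^{\eta_0}\Lambda(\rho))$, where
$$\Lambda(\rho)=\rho^{(D-2)/d}\Big(\frac n\rho\,\min\Big\{\rho^{D-2},\frac n\rho\Big\}\Big)^{1-1/d}.$$

For halfplanes, $D=d=2$, and $\Lambda(\rho)\le n^{1/2}=n^{2\kappa}$.

In every other case, $3\le D<2d$. Put $\rho_*=n^{1/(D-1)}$.

- For $\rho\le\rho_*$, $\Lambda(\rho)=\rho^{D-2}(n/\rho)^{1-1/d}$, which increases with $\rho$.
- For $\rho\ge\rho_*$, $\Lambda(\rho)=n^{2-2/d}\rho^{(D-2d)/d}$, which decreases with $\rho$.

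Hence
$$\Lambda(\rho)\le\Lambda(\rho_*)=n^{(1-\frac1{D-1})(2-\frac1d)}=n^{2\kappa}.$$

We have written $M$ as a sum of $O(\log^2n)$ matrices, each with a factorization of $\nu$-cost $\widetilde O(n^{\kappa+\eta_0/2})$. Since $\nu$ was arbitrary, $\gamma_2(M)=\widetilde O(n^{\kappa+\eta_0/2})$. The constant $C_0$ does not depend on $\Delta$, so we can choose $\Delta$ large enough that $\eta_0\le\eta$. This gives $\gamma_2(M)=O(n^{\kappa+\eta})$. □
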